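# The best two-level shifted Laplace preconditioner of a given rank for Helmholtz problems: Coarse dimension, precision and GMRES iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-level shifted Laplace preconditioner $\mathbf A_\varepsilon^{-1}(\mathbf I-\mathbf Q)+\mathbf A^{-1}\mathbf Q$ depends on a projection $\mathbf Q$, whose rank $m$ is the size of the coarse problem. We ask how few GMRES iterations suffice for the worst right-hand side when $m$ is prescribed and $\mathbf Q$ is otherwise free. We treat the interior impedance problem on a convex polytope in dimension $d=2,3$, with large wavenumber $k$, linear finite elements on quasi-uniform meshes with $k^3h^2$ small, shifts $k\le\varepsilon\lesssim k^2$, and exact inversion of $\mathbf A_\varepsilon$. Put $\ell=\varepsilon k^{d-2}/m$. For deflation in the form of Erlangga and Nabben, the best coarse space gives an iteration count of order $1+\min\{\varepsilon/k,\ell\}$. Once $m\ge Ck^{d-1}$, the best of all projections gives order $1+\sqrt\ell$. Both orders are sharp. The gain must be paid for in precision: if convergence is to survive all relative perturbations of $\mathbf Q$ of size $\varrho\le k^{-C}$, the optimal count for these $m$ is $1+\sqrt\ell+\ell/\log(1/\varrho)$, up to constants and a factor $\log k$ in the last term.

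## 1. Introduction

This paper concerns the iterative solution of the interior impedance problem
$$-\Delta u-k^2u=f_1\ \text{ in }\Omega,\qquad \partial_nu-iku=f_2\ \text{ on }\Gamma=\partial\Omega, \tag{1.1}$$
where $\Omega\subset\mathbb R^d$ is a convex polygon or polyhedron. Linear finite elements of mesh size $h$ turn (1.1) into a system $\mathbf A\mathbf u=\mathbf f$. Replacing $k^2$ by $k^2+i\varepsilon$ gives the shifted Laplacian $\mathbf A_\varepsilon=\mathbf A-i\varepsilon\mathbf M$, where $\mathbf M$ is the mass matrix. Preconditioning by $\mathbf A_\varepsilon$ yields wavenumber-independent GMRES convergence when $\varepsilon/k$ is small [8], while the inversion of $\mathbf A_\varepsilon$ by standard multigrid calls for $\varepsilon\sim k^2$ [4].

Large shifts can be compensated by deflation [6, 20]. García Ramos and Nabben [10] write the resulting preconditioner as
$$\mathbf B=\mathbf A_\varepsilon^{-1}(\mathbf I-\mathbf Q)+\mathbf A^{-1}\mathbf Q,\qquad \mathbf Q^2=\mathbf Q. \tag{1.2}$$
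Every projection of rank $m$ has the form $\mathbf A\mathbf U(\mathbf W^*\mathbf A\mathbf U)^{-1}\mathbf W^*$, so applying $\mathbf B$ requires one coarse solve of size $m$. In [10], $\mathbf U=\mathbf W$ is the prolongation from a mesh of size $H$, and the iteration count is shown to be bounded for $\varepsilon\sim k^2$ if $Hk^2$ is small. This uses $m\gtrsim k^{2d}$ coarse unknowns. The freedom in (1.2) suggests a different question.

> Given $k$, $\varepsilon$ and $m$, what is the smallest iteration count that a projection of rank $m$ can achieve?

The wavenumber-explicit theory known to us gives sufficient conditions for particular coarse spaces. For Schwarz methods, piecewise polynomial coarse spaces are now covered up to the pollution threshold [7], and there are results for local spectral coarse spaces [2]. For the WaveHoltz iteration, Weyl's law and experiments indicate that about $k^d$ eigenvectors must be deflated to obtain a fixed convergence rate [1]. In algebraic multigrid, transfer operators that are optimal for one cycle have been characterized [17, 19], and it is known that eigenvectors need not minimize the spectral radius of a two-level method [3]. These results do not determine the best GMRES count at a given rank.

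We work with quasi-uniform meshes, large $k$, small $k^3h^2$ and $k\le\varepsilon\lesssim k^2$. We assume that $\mathbf A_\varepsilon$ is inverted exactly, and count the iterations needed to halve the residual for every right-hand side. With $\ell=\varepsilon k^{d-2}/m$, Theorems 3.1 and 3.2 give the following answers.

| Projections of rank at most $m$ | Range | Order of the optimal count |
|---|---|---|
| Erlangga–Nabben deflation | all $m$ | $1+\min\{\varepsilon/k,\ell\}$ |
| all | $m\ge Ck^{d-1}$ | $1+\sqrt\ell$ |
| all, under the worst relative perturbation of size $\varrho$ | $m\ge Ck^{d-1}$, $\varrho\le k^{-C}$ | $1+\sqrt\ell+\ell/\log(1/\varrho)$, up to $\log k$ in the last term |

For example, take $\varepsilon=k^2$ and $m\approx Ck^{d-1}$. Every Erlangga–Nabben method, including every deflation of eigenvectors of $\mathbf A\mathbf A_\varepsilon^{-1}$ by orthogonal projection, then needs at least of order $k$ iterations. The best projection of the same rank needs of order $\sqrt k$. The general lower bound also covers the Galerkin projection of [10], with any coarse space. It shows that, when $\varepsilon/k\to\infty$, the smallest rank compatible with a bounded iteration count is of order $\varepsilon k^{d-2}$.

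The square root arises because one coarse vector can remove $r$ slow modes in $O(r)$ steps. This is pole assignment, an idea from control theory [21] that has been proposed for preconditioning in [13, 15]. The difficulty here is that the impedance operator is not normal. The assigned modes undergo very large transients, so they must be decoupled exactly from all other modes, at the cost of only $O(k^{d-1})$ further coarse vectors. The lower bound starts from the observation, used in [14], that a perturbation of rank $m$ changes a polynomial of degree $n$ by rank at most $nm$.

Section 2 contains the finite element estimates and the facts about GMRES that we need. The main results are stated and proved in Section 3, and Section 4 discusses their limits.

## 2. Preliminaries: The discrete impedance operator and its deflation

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polytope, and let $\mathcal V_h$ be the P1 space on a shape-regular, quasi-uniform mesh. We fix $\beta\ge1$ and assume throughout that
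$$k\ge k_0,\qquad k^3h^2\le c_0,\qquad k\le\varepsilon\le\beta k^2, \tag{2.1}$$
with $k_0$ sufficiently large and $c_0$ sufficiently small. All constants, including $k_0$, $c_0$ and those hidden in $\lesssim$ and $\sim$, depend only on $\Omega$, $\beta$ and the mesh regularity.

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and the induced operator norm, $\|\cdot\|_\Gamma$ for the $L^2(\Gamma)$ norm, and $\|v\|_{1,k}^2=\|\nabla v\|^2+k^2\|v\|^2$. The orthogonal projection onto a subspace $\mathcal S$ is $P_{\mathcal S}$. Define operators $L$ and $D$ on $\mathcal V_h$ by
$$(Lu,v)=a(u,v)=(\nabla u,\nabla v)-k^2(u,v)-ik(u,v)_\Gamma,\qquad (Du,v)=k(u,v)_\Gamma,$$
and put $R(\lambda)=(L-\lambda)^{-1}$. Since $L^*-L=2iD$ with $D\ge0$, we have $\|e^{-itL}\|\le1$ for $t\ge0$. For real $\lambda$ and $\sigma>0$ we also have
$$\|R(\lambda+i\sigma)\|\le1/\sigma,\qquad \|(L-\lambda)R(\lambda+i\sigma)\|\le1 .$$

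We use the $H^2$ regularity of the Neumann problem on convex polytopes [5, 11], as in [12, 18]: if $w\in H^1(\Omega)$, $\Delta w\in L^2(\Omega)$ and $\partial_nw\in H^{1/2}(\Gamma)$, then
$$\|w\|_{H^2}\lesssim\|\Delta w\|+\|w\|_{H^1}+\|\partial_nw\|_{H^{1/2}(\Gamma)}. \tag{2.2}$$

### 2.1. Finite element estimates on the boundary

For $h\le H\le1$, divide the faces of $\Omega$ into $O(H^{1-d})$ convex cells of diameter at most $H$. Let $\Pi_H$ be the $L^2(\Gamma)$ projection onto the cellwise constant functions, and put $\kappa_H=k^2H^2+k^4h^3$. The next lemma combines the Rellich argument of [18] with an elliptic projection as in [22].

**Lemma 2.1 (Stability and boundary approximation).** *Let $\lambda\in[-k^2/2,k^2/2]$.*

*(a) $L-\lambda$ is invertible and $\|R(\lambda)\|\lesssim1/k$.*

*(b) If $u=R(\lambda)Dg$, then $\|(I-\Pi_H)u\|_\Gamma^2\lesssim\kappa_H\|g\|_\Gamma^2$.*

*(c) If $k\le\sigma\le k^2$ and $u=R(i\sigma)v$, then $\sigma k\|(I-\Pi_H)u\|_\Gamma^2\lesssim\kappa_H\|v\|^2$.*

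*Proof.* Let $(L-\lambda)u=f+Dg$ with $u,f,g\in\mathcal V_h$. The form $b=a+2k^2(\cdot,\cdot)$ is uniformly continuous and coercive in $\|\cdot\|_{1,k}$. Define $w\in H^1(\Omega)$ by
$$b(w,\varphi)=(f+(2k^2+\lambda)u,\varphi)+k(g,\varphi)_\Gamma\qquad\text{for all }\varphi\in H^1(\Omega).$$
Then $u$ is the Galerkin approximation of $w$ with respect to $b$. Coercivity, (2.2), the trace inequality $\|\varphi\|_\Gamma^2\lesssim\|\varphi\|\|\varphi\|_{H^1}$ and the inverse estimate $\|g\|_{H^{1/2}(\Gamma)}\lesssim h^{-1/2}\|g\|_\Gamma$ give
$$\begin{aligned}\|w\|_{1,k}&\lesssim k^{-1}\|f\|+k\|u\|+k^{1/2}\|g\|_\Gamma,\\ \|w\|_{H^2}&\lesssim\|f\|+k^2\|u\|+kh^{-1/2}\|g\|_\Gamma.\end{aligned} \tag{2.3}$$
For the same reasons, the adjoint problem for $b$ with $L^2(\Omega)$ data is $H^2$-regular uniformly in $k$. Céa's lemma, duality and the trace inequality give
$$\|w-u\|\lesssim h^2\|w\|_{H^2},\qquad \|w-u\|_\Gamma\lesssim h^{3/2}\|w\|_{H^2}. \tag{2.4}$$
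With the Poincaré inequality on the cells we obtain
$$\|(I-\Pi_H)u\|_\Gamma^2\lesssim H^2\|\nabla w\|_\Gamma^2+h^3\|w\|_{H^2}^2. \tag{2.5}$$

Put $\tilde k^2=k^2+\lambda$ and $F=f+(2k^2+\lambda)(u-w)$. Then $-\Delta w-\tilde k^2w=F$ and $\partial_nw-ikw=kg$. Place the origin inside $\Omega$, so that $x\cdot n\gtrsim1$ on $\Gamma$. With $\mathcal Mw=2x\cdot\nabla w+(d-1)w$, the Rellich identity reads
$$\|\nabla w\|^2+\tilde k^2\|w\|^2+\int_\Gamma(x\cdot n)|\nabla w|^2=\Re(F,\mathcal Mw)+\Re(\partial_nw,\mathcal Mw)_\Gamma+\tilde k^2\int_\Gamma(x\cdot n)|w|^2.$$
The imaginary part of Green's identity gives $k^2\|w\|_\Gamma^2\le2k\|F\|\|w\|+k^2\|g\|_\Gamma^2$. Hence, by Young's inequality,
$$\|w\|_{1,k}^2+\|\nabla w\|_\Gamma^2\lesssim\|F\|\|w\|_{1,k}+k^2\|g\|_\Gamma^2. \tag{2.6}$$
By (2.1), (2.3) and (2.4),
$$\|F\|+k^2\|u-w\|\lesssim\|f\|+k\|g\|_\Gamma+c_0k\|u\|.$$
By (2.6), the right-hand side also bounds $k\|u\|$. For small $c_0$ the last term can be absorbed, and
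$$k\|u\|+\|F\|\lesssim\|f\|+k\|g\|_\Gamma. \tag{2.7}$$

Taking $g=0$ proves (a). Taking $f=0$ gives $\|\nabla w\|_\Gamma\lesssim k\|g\|_\Gamma$ and $\|w\|_{H^2}\lesssim(k^2+kh^{-1/2})\|g\|_\Gamma$, so (2.5) proves (b).

For (c), take $\lambda=0$, $g=0$ and $f=Lu$. Then $\|f\|\le\|v\|$ and $\|u\|\le\|v\|/\sigma$. By (2.3), (2.6) and (2.7),
$$\|\nabla w\|_\Gamma^2\lesssim(k/\sigma)\|v\|^2,\qquad \|w\|_{H^2}\lesssim(k^2/\sigma)\|v\|.$$
Now use (2.5) and $\sigma\ge k$. ∎

Fix $H=c/k$, with $c$ and then $c_0$ so small that $h\le H$ and part (b) holds with right-hand side $\frac1{16}\|g\|_\Gamma^2$. Write $D=D_0+D_1$, where $(D_0u,v)=k(\Pi_Hu,v)_\Gamma$. Both terms are nonnegative, and $\operatorname{rank}D_0\lesssim k^{d-1}$. The next lemma says that $D_0$ observes all waves with wavenumber close to $k$.

**Lemma 2.2 (An observability Gramian).** *There is a Hermitian operator $G$ with $0\le G\le I$ and*
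$$L^*G-GL=2iD_0 \tag{2.8}$$
*that has the following property. Let $\mu\in[-k^2/4,k^2/4]$ and $0<s\le k^2/400$, and let $\mathcal S$ be a subspace on which $\|(L-\mu)v\|\le s\|v\|$. Then*
$$(Gv,v)\ge\tfrac12\|v\|^2\quad\text{for }v\in\mathcal S,\qquad \dim\mathcal S\lesssim sk^{d-2}.$$

*Proof.* Let $\mathcal V^0$ be the span of the eigenvectors of $L$ with real eigenvalues. The operator $D$ vanishes on $\mathcal V^0$, so this space reduces $L$. On its orthogonal complement $\mathcal V^1$, the spectrum of $L$ lies in the open lower half-plane. In this proof $R=R(\lambda)$ denotes the resolvent on $\mathcal V^1$, extended by zero.

For an interval $\mathcal I$, put $G_{\mathcal I}=\frac1\pi\int_{\mathcal I}R^*D_0R\,d\lambda$, and let $G=G_{\mathbb R}$. By Plancherel's theorem, $G=2\int_0^\infty e^{itL^*}D_0e^{-itL}dt$, which implies (2.8). The same theorem and the identity $\frac d{dt}\|e^{-itL}v\|^2=-2\|D^{1/2}e^{-itL}v\|^2$, together with its analogue for $e^{itL^*}$, give
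$$\frac1\pi\int_{\mathbb R}\|D^{1/2}Rv\|^2d\lambda=\frac1\pi\int_{\mathbb R}\|D^{1/2}R^*v\|^2d\lambda=\|P_{\mathcal V^1}v\|^2. \tag{2.9}$$
In particular $G\le I$.

Let $v\in\mathcal S$ be a unit vector and $\mathcal I=[\mu-100s,\mu+100s]$. By Lemma 2.1(a), $\mathcal I$ contains no eigenvalue of $L$, so $\|P_{\mathcal V^0}v\|\le1/100$. We have $\|D^{1/2}v\|^2\le s$ and
$$D^{1/2}Rv=(\lambda-\mu)^{-1}D^{1/2}\big(R(L-\mu)v-v\big).$$
Hence (2.9) gives
$$\tau:=\frac1\pi\int_{\mathbb R\setminus\mathcal I}\|D^{1/2}Rv\|^2d\lambda\le\frac2{100^2}+\frac4{100\pi}\le\frac1{50}.$$

The function $(RD_1Rv,v)$ is analytic in the closed upper half-plane and is $O(|\lambda|^{-2})$, so its integral over $\mathbb R$ vanishes. With $u=(R-R^*)v$ it follows that
$$\int_{\mathbb R}\|D_1^{1/2}Rv\|^2d\lambda\le\int_{\mathbb R}\|D_1^{1/2}u\|^2d\lambda.$$
For $\lambda\in\mathcal I$, the identity $u=2iRDR^*v$ and Lemma 2.1(b) give $\|D_1^{1/2}u\|^2\le\frac14\|D^{1/2}R^*v\|^2$. For $\lambda\notin\mathcal I$, we test $(L^*-\lambda)u=2iDRv$ with $u$ and take imaginary parts, which gives $\|D^{1/2}u\|\le2\|D^{1/2}Rv\|$. Altogether,
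$$(Gv,v)\ge(G_{\mathcal I}v,v)\ge1-10^{-4}-\tau-\big(\tfrac14+4\tau\big)\ge\tfrac12.$$

Finally, on $\mathcal I$ we have $\|R^*D_0R\|\le\|R^*DR\|=\frac12\|R-R^*\|\lesssim1/k$. Therefore $\frac12\dim\mathcal S\le\operatorname{tr}G_{\mathcal I}\lesssim sk^{-1}\operatorname{rank}D_0\lesssim sk^{d-2}$. ∎

### 2.2. The two-level preconditioner and GMRES

As in [10], we measure residuals in the norm induced by $\mathbf M^{-1}$. Equivalently, we identify a residual with its $L^2$ Riesz representative in $\mathcal V_h$. Then $\mathbf A\mathbf A_\varepsilon^{-1}$ becomes $T$ and $\mathbf A\mathbf B$ becomes $T_Q$, where
$$T=LR(i\varepsilon),\qquad E=I-T=-i\varepsilon R(i\varepsilon),\qquad T_Q=I-E(I-Q).$$
For $\sigma>0$, the Cayley transform $V_\sigma=-(L+i\sigma)R(i\sigma)$ is a contraction, because
$$I-V_\sigma^*V_\sigma=4\sigma R(i\sigma)^*DR(i\sigma). \tag{2.10}$$
We write $V=V_\varepsilon=I-2T$, so that $E=(I+V)/2$.

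For any linear operator $Q$, let $\operatorname{it}(Q)\in\{1,2,\dots,\infty\}$ be the least $n$ such that
$$\min_{\deg p\le n,\ p(0)=1}\|p(T_Q)f\|\le\tfrac12\|f\|\qquad\text{for all }f\in\mathcal V_h.$$
This is the number of steps in which GMRES halves every initial residual. Multiplying residual polynomials shows that
$$j\cdot\operatorname{it}(Q)\ \text{ steps reduce every initial residual by the factor }2^{-j}. \tag{2.11}$$
To describe finite precision, we put for $0\le\varrho<1$
$$\operatorname{it}_\varrho(Q)=\sup\{\operatorname{it}(Q'):\|Q'-Q\|\le\varrho\|Q\|\}.$$

Erlangga and Nabben [6] apply Galerkin deflation to the preconditioned operator. In our inner product, their projection for a coarse space $\mathcal U$ is the projection $Q_{\mathcal U}$ onto $T\mathcal U$ along $\mathcal Z=\mathcal U^\perp$. It exists for every $\mathcal U$, since $\Re(Tu,u)\ge\|Tu\|^2>0$ for $u\ne0$. The description of the deflated operator by a compression of $T^{-1}$, which we use next, is found in [9].

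**Lemma 2.3 (The deflated operator).** *Let $\tilde T=(I-Q_{\mathcal U})T|_{\mathcal Z}$. Then $\tilde V=I-2\tilde T$ is a contraction on $\mathcal Z$, and for $n\ge1$*
$$\Big\|\frac1n\sum_{j<n}\tilde V^j(I-Q_{\mathcal U})\Big\|\le\frac{1+\varepsilon\|P_{\mathcal Z}L^{-1}\|}{n}. \tag{2.12}$$
*Moreover, $\operatorname{it}(Q_{\mathcal U})\le3+2\varepsilon\|P_{\mathcal Z}L^{-1}\|$.*

*Proof.* We have $T^{-1}=I-i\varepsilon L^{-1}$, and therefore $\Re(T^{-1}z,z)\ge\|z\|^2$. So $P_{\mathcal Z}T^{-1}|_{\mathcal Z}$ has an inverse $T_0$ with $\Re(T_0z,z)\ge\|T_0z\|^2$, that is, $\|I-2T_0\|\le1$.

The operator $T_0P_{\mathcal Z}T^{-1}$ is the identity on $\mathcal Z$ and vanishes on $T\mathcal U$. Hence it equals $I-Q_{\mathcal U}$, and $\tilde T=T_0$. Now (2.12) follows from $\sum_{j<n}\tilde V^j\tilde T=\frac12(I-\tilde V^n)$.

For the last claim take $p(t)=(1-t)\frac1n\sum_{j<n}(1-2t)^j$. Then $p(T_{Q_{\mathcal U}})$ is $E$ times the operator in (2.12), and $\|E\|\le1$. ∎

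## 3. The best projection of a given rank

For an integer $m\ge1$ put $\ell=\varepsilon k^{d-2}/m$. When $\varrho=0$, the terms below that have a logarithm in the denominator are read as zero.

**Theorem 3.1.** *Assume (2.1).*

*(a) For every operator $Q$ of rank at most $m$, idempotent or not, and every $0\le\varrho<1$,*
$$\operatorname{it}_\varrho(Q)\gtrsim1+\min\Big\{\frac\varepsilon k,\ \sqrt\ell+\frac{\ell}{\log(k/\varrho)}\Big\}.$$

*(b) There is a constant $C_1\ge1$ such that, if $m\ge C_1k^{d-1}$ and $0\le\varrho\le k^{-C_1}$, some projection $Q$ of rank at most $m$ satisfies*
$$\operatorname{it}_\varrho(Q)\lesssim1+\sqrt\ell+\frac{\ell\log k}{\log(1/\varrho)}.$$

*For $m\ge C_1k^{d-1}$ we have $\ell\le\varepsilon/k$. In particular, the minimum of $\operatorname{it}(Q)$ over all projections of rank at most $m$ is then $\sim1+\sqrt\ell$.*

**Theorem 3.2.** *Assume (2.1). For every $m\ge1$,*
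$$\min_{\dim\mathcal U\le m}\operatorname{it}(Q_{\mathcal U})\sim1+\min\{\varepsilon/k,\ \ell\}.$$

**Outline of the proofs.**

1. Lemma 3.3 produces a slowly converging right-hand side subject to many linear constraints. Choosing the constraints so that the coarse correction is inactive gives the lower bounds.
2. Lemma 3.4 finds a space of dimension $O(\sigma k^{d-2})$ that contains the slow modes and is invariant up to $O(k^{d-1})$ dimensions.
3. Lemma 3.5 uses the Gramian to give this space a complement that is also invariant up to $O(k^{d-1})$ dimensions. The resulting projection has large rank and needs $O(1+\varepsilon/\sigma)$ iterations.
4. Lemma 3.6 arranges most of its range into Krylov chains of length at most $r$. Proposition 3.7 keeps $O(1)$ coarse vectors per chain, at the cost of $O(r)$ further iterations and $O(r\log k)$ digits.

For a polynomial $q$, let $\|q\|_2$ be the Euclidean norm of its coefficient vector.

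**Lemma 3.3 (Slow convergence under constraints).** *There are constants $K\in\mathbb N$ and $c_1>0$ with the following property. Let $n,r\ge1$ be integers with $n\le c_1\varepsilon/k$, and let $\mathcal N\subset\mathcal V_h$ have codimension at most $c_1\varepsilon k^{d-2}/n$. Put*
$$J=(K+2)n+2,\qquad \mathcal P=\Big\{\Big(\frac{1+z}2\Big)^{Kn}\tilde q(z):\ \deg\tilde q\le2n\Big\}.$$
*Then there is $y\in\mathcal N$ such that the following hold.*

*(a) If $\hat V$ is a contraction on a subspace containing $\mathcal N$, and $\hat V=V$ on $\mathcal N$, then $\|Eq(\hat V)y\|\sim\|q\|_2$ for all $q\in\mathcal P$.*

*(b) For $0\le l<J$, the distance from $V^ly$ to $\mathcal N+V\mathcal N+\dots+V^{r-1}\mathcal N$ is $\lesssim\sqrt J\,2^{-r}$.*

*Proof. Step 1: sampling on an arc.* Let $\alpha=2\arctan(1/(2\beta))$. For the integers $j$ with $|2\pi j/J|\le\alpha$, put
$$\lambda_j=-\varepsilon\tan(\pi j/J),\qquad \zeta_j=e^{2\pi ij/J}=-\frac{\lambda_j+i\varepsilon}{\lambda_j-i\varepsilon}.$$
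The $\lambda_j$ lie in $[-k^2/2,k^2/2]$ and are at least $\pi\varepsilon/J$ apart. Let $\Lambda=\operatorname{diag}(\lambda_j)$, $\Theta=\operatorname{diag}(\zeta_j)$ and $\mathbf e=J^{-1/2}(1,\dots,1)^T$. The discrete Parseval identity gives $|q(\Theta)\mathbf e|\le\|q\|_2$ whenever $\deg q<J$. We claim that, for a suitable $K$,
$$|q(\Theta)\mathbf e|^2\ge\tfrac34\|q\|_2^2\qquad\text{for }q\in\mathcal P. \tag{3.1}$$

By the Bernstein–Walsh inequality there is $C_\alpha$ such that, for $\deg\tilde q\le2n$, the maximum of $|\tilde q|$ on the unit circle is at most $C_\alpha^n$ times its maximum on the arc $|\arg z|\le\alpha/2$. So for $q\in\mathcal P$, $|z|=1$ and $|\arg z|>\alpha$,
$$|q(z)|\le\rho_K^n\max_{|\zeta|=1}|q(\zeta)|\le\rho_K^n\sqrt{(K+4)n}\,\|q\|_2,\qquad \rho_K=C_\alpha\Big(\frac{\cos(\alpha/2)}{\cos(\alpha/4)}\Big)^K.$$
Choose $K$ with $\rho_K\sqrt{K+4}\le\frac12$. Then $|q|\le\frac12\|q\|_2$ at the omitted roots of unity, and (3.1) follows.

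*Step 2: approximate eigenvectors.* Fix a closed cube in $\Omega$ and a function $\chi\in C_c^\infty(\Omega)$ equal to one on it. Consider trigonometric polynomials $\phi$ that have this cube as period cell and have frequencies $|\xi|\le2k$. Let $|\phi|$ denote the Euclidean norm of the coefficients. Then
$$\|\chi\phi\|\sim|\phi|,\qquad \|\chi\phi\|_{H^2}\lesssim k^2|\phi|,\qquad \|\Delta(\chi\phi)-\chi\Delta\phi\|\lesssim k|\phi|.$$
Let $W\phi\in\mathcal V_h$ be the Galerkin approximation of $\chi\phi$ with respect to $b$. As in (2.4), $\|W\phi-\chi\phi\|\lesssim k^2h^2|\phi|\le c_0|\phi|/k$. Also, $(L+2k^2)W\phi$ is the $L^2$ projection of $(-\Delta+k^2)(\chi\phi)$. Applying the error bound to $\phi$ and to $\Delta\phi$, we obtain
$$\|W\phi\|\sim|\phi|,\qquad \|LW\phi-W(-\Delta-k^2)\phi\|\lesssim k|\phi|. \tag{3.2}$$

Put $\eta=\delta\varepsilon/J$ and $\omega=C'r\eta$. We will choose $C'$ large, then $\delta$ small, and finally $c_1$ small. The shells $\big||\xi|^2-k^2-\lambda_j\big|\le\eta$ are disjoint, with radius $\sim k$ and thickness $\sim\eta/k$. For small $c_1$ the ratio $\eta/k$ is large. Comparing volumes, each shell then contains $\gtrsim\eta k^{d-2}$ lattice frequencies, and this number exceeds $\operatorname{codim}\mathcal N$. So there is $\phi_j$ with frequencies in the $j$th shell and $|\phi_j|=1$ such that
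$$y_j:=\big(-i\omega R(\lambda_j+i\omega)\big)^rW\phi_j\in\mathcal N.$$

Let $Y_0\mathbf c=\sum c_jW\phi_j$ and $Y\mathbf c=\sum c_jy_j$. By (3.2), $\|Y_0\mathbf c\|\sim|\mathbf c|$ and $\|LY_0-Y_0\Lambda\|\lesssim\eta$. Furthermore,
$$Y=\int_0^\infty\frac{\omega^rt^{r-1}e^{-\omega t}}{(r-1)!}\;e^{-itL}Y_0e^{it\Lambda}\,dt.$$
The weight is a probability density with mean $r/\omega$, and differentiation in $t$ shows that $\|e^{-itL}Y_0e^{it\Lambda}-Y_0\|\lesssim t\eta$. For large $C'$ we conclude that
$$\|Y\mathbf c\|\sim|\mathbf c|,\qquad \|LY-Y\Lambda\|\lesssim\eta.$$
The resolvent identity
$$V-\zeta_j=\frac{2i\varepsilon}{\lambda_j-i\varepsilon}\,R(i\varepsilon)(L-\lambda_j) \tag{3.3}$$
then gives $\|VY-Y\Theta\|\lesssim\eta/\varepsilon=\delta/J$. We set $y=Y\mathbf e$.

*Step 3: proof of (a).* For $q=\sum q_lz^l$, let $q^{[s]}(z)=\sum_{l\ge0}q_{s+l+1}z^l$. Since $\hat VY=VY$,
$$q(\hat V)y-Yq(\Theta)\mathbf e=\sum_{0\le s<J}\hat V^s(VY-Y\Theta)\,q^{[s]}(\Theta)\mathbf e.$$
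This vector has norm $\lesssim\delta\|q\|_2$. Therefore $Eq(\hat V)y$ differs from $\frac12Y(I+\Theta)q(\Theta)\mathbf e$ by $O(\delta)\|q\|_2$. Since $|1+\zeta_j|\ge2\cos(\alpha/2)$, part (a) follows from (3.1) for small $\delta$.

*Step 4: proof of (b).* By (3.3) and the definition of $y_j$, we have $\|(V-\zeta_j)^ry_j\|\lesssim(2\omega/\varepsilon)^r$. Dividing $z^l$ by $(z-\zeta_j)^r$ leaves a remainder of degree less than $r$. The moduli of the coefficients of the quotient sum to $\binom lr\le(eJ/r)^r$. So the distance from $V^ly_j$ to the space in (b) is $\lesssim(2eC'\delta)^r\le2^{-r}$ for small $\delta$. Summing over $j$ with the weights $J^{-1/2}$ proves (b). ∎

We turn to the upper bound. Define the *defect* of a subspace by
$$\operatorname{def}\mathcal S=\dim(\mathcal S+L\mathcal S)-\dim\mathcal S.$$
It is the rank of the map $\mathcal S\to\mathcal V_h/\mathcal S$ induced by $L$, and so the codimension of $\{v\in\mathcal S:Lv\in\mathcal S\}$ in $\mathcal S$. We use three elementary properties.

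- The defect is unchanged if $L$ is replaced by $T$, $E$ or $V_\sigma$, because $\mathcal S+R(i\sigma)\mathcal S=R(i\sigma)(\mathcal S+L\mathcal S)$. Also, $\operatorname{def}(T\mathcal S)=\operatorname{def}\mathcal S$.
- It equals the defect of $\mathcal S^\perp$ with respect to $L^*$.
- The defects of two nested spaces differ by at most the difference of their dimensions.

Until the end of the proof of Proposition 3.7 we fix $\sigma$ with $k\le\sigma\le k^2/2000$.

**Lemma 3.4 (A nearly invariant space of slow modes).** *There are subspaces $\mathcal Y_0\subset\mathcal U$ such that, with $\mathcal Z=\mathcal U^\perp$,*
$$\|P_{\mathcal Z}L^{-1}\|\le4/\sigma,\qquad \|Ly\|\le5\sigma\|y\|\quad\text{for }y\in\mathcal Y_0,$$
$$\operatorname{def}\mathcal U+\dim(\mathcal U/\mathcal Y_0)\lesssim k^{d-1},\qquad \dim\mathcal U\lesssim\sigma k^{d-2}.$$

*Proof.* Let $1\ge\delta_1\ge\delta_2\ge\cdots$ be the eigenvalues of the operator (2.10). At most $\operatorname{rank}D\lesssim h^{1-d}$ of them are nonzero. Lemma 2.1(c), with varying $H$, and the min-max principle give $\delta_j\lesssim k^2j^{-2/(d-1)}+k^4h^3$. Since $d\le3$ and $h\le k^{-3/2}$,
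$$\sum_j\delta_j^2\lesssim k^{d-1}+\sum_{j>k^{d-1}}k^4j^{-4/(d-1)}+k^8h^{7-d}\lesssim k^{d-1}.$$

Form $V'$ from $V_\sigma$ by replacing every singular value below $\frac12$ by one. Then $\operatorname{rank}(V'-V_\sigma)\lesssim k^{d-1}$ and, in the Frobenius norm,
$$\|V'-(V')^{-*}\|_F^2\le4\sum_j\delta_j^2.$$
Take a Schur form $V'=\Sigma+N$, with $\Sigma$ diagonal and $N$ strictly upper triangular, in which the eigenvalues with nonnegative real part come first. Let $\mathcal U_*$ be the span of the corresponding Schur vectors. It is invariant under $V'$, so $\operatorname{def}\mathcal U_*\lesssim k^{d-1}$.

The matrix $(V')^{-*}$ is lower triangular, and hence $\|N\|_F^2\lesssim k^{d-1}$. There is therefore a subspace $\mathcal H$ of codimension $\lesssim k^{d-1}$ on which
$$V'v=V_\sigma v,\qquad V'^*v=V_\sigma^*v,\qquad \|Nv\|\le\tfrac12\|v\|,\qquad \|N^*v\|\le\tfrac12\|v\|.$$

For $v\in\mathcal H\cap\mathcal U_*$, let $y=(I+V_\sigma)v=-2i\sigma R(i\sigma)v$. Then $y\in\mathcal U_*$ and $\|y\|\ge\|(I+\Sigma)v\|-\|Nv\|\ge\frac12\|v\|$. Thus $\|Ly\|\le2\sigma\|v\|\le5\sigma\|y\|$. These vectors form a space $\mathcal Y_0$ of codimension $\lesssim k^{d-1}$ in $\mathcal U_*$.

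For $v\in\mathcal H\cap\mathcal U_*^\perp$, let $z=(I-V_\sigma^*)v=2L^*R(i\sigma)^*v$. In the same way, $z\in\mathcal U_*^\perp$ and $\|z\|\ge\frac12\|v\|$. Thus $\|L^{-*}z\|\le4\|z\|/\sigma$. These vectors form a space $\mathcal Z$ of codimension $\lesssim k^{d-1}$ in $\mathcal U_*^\perp$.

Put $\mathcal U=\mathcal Z^\perp\supset\mathcal U_*$. The bound on $\dim\mathcal U$ follows by applying Lemma 2.2 to $\mathcal Y_0$. ∎

Now define
$$\mathcal W=T\mathcal U,\qquad \mathcal Y=\{y\in\mathcal Y_0:\ y\in\mathcal W,\ Ey\in\mathcal W\}.$$
The two conditions remove at most $2\operatorname{def}\mathcal U$ dimensions from $\mathcal Y_0$. Therefore
$$\dim(\mathcal W/\mathcal Y)+\operatorname{def}\mathcal Y\lesssim k^{d-1}. \tag{3.4}$$
By Lemma 2.2, $[y,y']=(Gy,y')$ is an inner product on $\mathcal Y$ with $\frac12\|y\|^2\le[y,y]\le\|y\|^2$. Define $S:\mathcal V_h\to\mathcal Y$ by $[Sv,y]=(Gv,y)$ for all $y\in\mathcal Y$. Then $\|S\|\le\sqrt2$.

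**Lemma 3.5 (A nearly invariant complement).** *The operator $\hat Q$ defined by $I-\hat Q=(I-S)(I-Q_{\mathcal U})$ is a projection onto $\mathcal W$ with $\|\hat Q\|\lesssim k$. Its kernel $\hat{\mathcal N}$ has defect $\lesssim k^{d-1}$. For every polynomial $\phi$,*
$$\phi\big((I-\hat Q)E\big)(I-\hat Q)=(I-S)\,\phi(I-\tilde T)\,(I-Q_{\mathcal U}), \tag{3.5}$$
*where $\tilde T$ is the operator of Lemma 2.3.*

*Proof.* Both $\mathcal Y$ and $E\mathcal Y$ lie in $\mathcal W$, so
$$(I-Q_{\mathcal U})S=0,\qquad (I-Q_{\mathcal U})ES=0.$$
The first identity shows that $I-\hat Q$ is idempotent, with kernel $\mathcal W$ and range $\hat{\mathcal N}=(I-S)\mathcal Z$. The second gives $(I-\hat Q)E(I-S)z=(I-S)(I-\tilde T)z$ for $z\in\mathcal Z$, and hence (3.5). The norm bound follows from (2.12) with $n=1$.

By (2.8), $L^*G\mathcal Y\subset GL\mathcal Y+\operatorname{ran}D_0$. Since $G$ is injective on $\mathcal Y$, the defect of $G\mathcal Y$ with respect to $L^*$ is at most $\operatorname{def}\mathcal Y+\operatorname{rank}D_0$. Thus $\operatorname{def}\big((G\mathcal Y)^\perp\big)\lesssim k^{d-1}$. By the definition of $S$, the space $\hat{\mathcal N}$ lies in $(G\mathcal Y)^\perp$, with codimension $\dim(\mathcal W/\mathcal Y)$. Now use (3.4). ∎

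**Lemma 3.6 (Krylov chains).** *For every integer $r\ge1$ there are a basis $\{v_{a,j}:0\le j<r_a\}$ of $\mathcal Y$, with chain lengths $r_a\le r$, and a space $\mathcal X_0\subset\mathcal W$ of dimension $\lesssim k^{d-1}+\sigma k^{d-2}/r$ such that*
$$Ev_{a,j}-v_{a,j+1}\in\mathcal X_0,\qquad\text{where }v_{a,r_a}:=0.$$
*Moreover, $\|v_{a,j}\|\le\sqrt{2r}$, and the coordinates of any $y\in\mathcal Y$ in this basis have $\ell^1$ norm at most $k^{Cr}\|y\|$.*

*Proof.* By (2.8), the operator $GL+iD_0$ is Hermitian. So
$$[L_0y,y']=((GL+iD_0)y,y')$$
defines an operator $L_0$ on $\mathcal Y$ that is self-adjoint for $[\cdot,\cdot]$. It coincides with $L$ on
$$\mathcal Y^\flat=\{y\in\mathcal Y:Ly\in\mathcal Y,\ D_0y=0\},$$
which has codimension $\lesssim k^{d-1}$ in $\mathcal Y$. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $L_0$, with $[\cdot,\cdot]$-orthonormal eigenvectors $\psi_l$. Since $[L_0y,y]=\Re(GLy,y)$, we have $|\mu_l|\le10\sigma\le k^2/4$.

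Consider the span of the eigenvectors with eigenvalues in $[\mu_l,\mu_l+k]$. On its intersection with $\mathcal Y^\flat$ we have $\|(L-\mu_l)y\|\le\sqrt2\,k\|y\|$. By Lemma 2.2, each such interval contains at most $\nu$ eigenvalues, for an integer $\nu\sim k^{d-1}$.

Sort the indices into residue classes modulo $\max\{\nu,\lceil\dim\mathcal Y/r\rceil\}$. A nonempty class $a$ has $r_a\le r$ members, and its eigenvalues are more than $k$ apart. The eigenvalues of $E_0=-i\varepsilon(L_0-i\varepsilon)^{-1}$ lie in the closed unit disc, and within a class they are $\gtrsim\varepsilon k/k^4\ge k^{-2}$ apart. Put
$$v_{a,j}=E_0^j\sum_{l\in a}\psi_l\quad(0\le j<r_a),\qquad \mathcal X_0=(E-E_0)\mathcal Y+\operatorname{span}_a\{E_0v_{a,r_a-1}\}.$$
We have $E=E_0$ on $(L_0-i\varepsilon)\mathcal Y^\flat$, which gives the bound on $\dim\mathcal X_0$. The chain relation and the bound on $\|v_{a,j}\|$ hold by construction.

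By Lagrange interpolation, each $\psi_l$ with $l\in a$ is a combination of the $v_{a,j}$ whose coefficients have $\ell^1$ norm at most $(Ck^2)^{r}$. Since $\dim\mathcal Y\lesssim k^3$, this proves the last claim. ∎

**Proposition 3.7 (Reducing the rank).** *There is a constant $C_2\ge1$ such that, for every integer $r\ge1$, some projection $Q$ satisfies*
$$\operatorname{rank}Q\le C_2\Big(k^{d-1}+\frac{\sigma k^{d-2}}r\Big),\qquad \operatorname{it}_\varrho(Q)\lesssim r+\frac\varepsilon\sigma\quad\text{for }\varrho\le k^{-C_2r}.$$

*Proof.* Put
$$\mathcal X=\mathcal X_0+\hat QE\hat{\mathcal N}+(\mathcal W\cap\mathcal Y^\perp)\subset\mathcal W.$$
We have $\dim\hat QE\hat{\mathcal N}=\operatorname{def}\hat{\mathcal N}$. By Lemmas 3.5 and 3.6 and (3.4), $\dim\mathcal X$ obeys the stated bound on the rank.

Rescale the chains by $\tilde v_{a,j}=k^{10j}v_{a,j}$, so that
$$E\tilde v_{a,j}-k^{-10}\tilde v_{a,j+1}\in\mathcal X. \tag{3.6}$$
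The classes of the $\tilde v_{a,j}$ span $\mathcal W/\mathcal X$. Select from them a basis of maximal volume (cf. [16]), and let $\mathcal W'$ be the span of the selected vectors. Then $\mathcal V_h=\mathcal X\oplus\mathcal W'\oplus\hat{\mathcal N}$. We define $Q$ as the projection onto $\mathcal X$ along $\mathcal W'\oplus\hat{\mathcal N}$, and write $\tilde E=(I-Q)E$.

For $v\in\hat{\mathcal N}$ we have $\hat QEv\in\mathcal X$, and so $\tilde Ev=(I-\hat Q)Ev\in\hat{\mathcal N}$. On $\hat{\mathcal N}$, the small projection thus reproduces the iteration of the large one exactly.

On $\mathcal W'$, let $|\cdot|_1$ be the $\ell^1$ norm of the coordinates in the selected basis. By Cramer's rule and maximality, all coordinates of $(I-Q)\tilde v_{a,j}$ have modulus at most one. By (3.6), $\tilde E$ maps $\mathcal W'$ into itself, with $|\cdot|_1$-norm at most $k^{-10}\dim\mathcal Y\le k^{-6}$.

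Every $v\in\mathcal V_h$ satisfies
$$(I-Q)v=(I-\hat Q)v+v',\qquad v'=(I-Q)P_{\mathcal Y}\hat Qv\in\mathcal W'.$$
Lemmas 3.5 and 3.6 give $|v'|_1\le k^{Cr}\|v\|$, and $\|w\|\le k^{Cr}|w|_1$ for $w\in\mathcal W'$. With (3.5) we find an integer constant $C_3\ge1$ such that, for every polynomial $\phi=\sum\phi_lz^l$,
$$\big\|\phi(\tilde E)(I-Q)-(I-S)\phi(I-\tilde T)(I-Q_{\mathcal U})\big\|\le k^{C_3r}\sum_l|\phi_l|\,k^{-6l}. \tag{3.7}$$

Choose $n=\lceil24(1+4\varepsilon/\sigma)\rceil\lesssim k$ and
$$\phi(z)=z^{C_3r}\,\frac1n\sum_{j<n}(2z-1)^j,\qquad p(t)=(1-t)\,\phi(1-t).$$
The right-hand side of (3.7) is then at most $k^{-5C_3r}(1+2k^{-6})^n\le\frac18$. The second operator on its left-hand side has norm at most $\frac18$, by (2.12), $\|I-\tilde T\|\le1$ and $\|I-S\|\le3$. Therefore
$$\|p(T_Q)\|=\|E\phi(\tilde E)(I-Q)\|\le\tfrac14,\qquad p(0)=1,\qquad \deg p\lesssim r+\varepsilon/\sigma.$$

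It remains to perturb $Q$. Put $E_Q=E(I-Q)=I-T_Q$, and note that
$$(2E_Q-I)^j=(-1)^jI+2\sum_{l<j}(-1)^{j-1-l}E(2\tilde E-I)^l(I-Q).$$
Applying (3.7) to $z^l$ and to $(2z-1)^l$, we see that $\|Q\|$, all $\|E_Q^j\|$, and the $\|(2E_Q-I)^j\|$ with $j\le n$ are bounded by $\gamma=k^{Cr}$. If the powers of an operator $X$ up to the $j$th are bounded by $\gamma$, expanding the product gives
$$\|(X+\Delta)^j-X^j\|\le\gamma\big((1+\gamma\|\Delta\|)^j-1\big).$$
We apply this to both factors of $p(T_Q)=E_Q^{C_3r+1}\cdot\frac1n\sum_{j<n}(2E_Q-I)^j$. For large $C_2$, the bound $\|Q'-Q\|\le k^{-C_2r}\|Q\|$ implies $\|p(T_{Q'})-p(T_Q)\|\le\frac14$. Hence $\operatorname{it}(Q')\le\deg p$. ∎

We now have what is needed for both theorems.

*Proof of Theorem 3.1.* (a) In the setting of Lemma 3.3, put
$$g(z)=\Big(\frac{1+z}2\Big)^{Kn}(1+z+\dots+z^{n-1}),$$
so that $\|g\|_2\le\sqrt n$. If $\deg p\le n$ and $p(0)=1$, then $q_p(z)=p(\frac{1-z}2)g(z)$ belongs to $\mathcal P$ and $q_p(1)=n$. Hence $\|q_p\|_2\ge n/\sqrt J\gtrsim\|g\|_2$. By Lemma 3.3(a) there is a constant $\tau_0>0$ with
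$$\|Eq_p(\hat V)y\|\ge\tau_0\|f\|>0,\qquad f:=Eg(\hat V)y, \tag{3.8}$$
for all such $p$.

Let $\operatorname{rank}Q\le m$. Take $\hat V=V$ and
$$r=\min\{J,\lceil\log_2(C''k/\varrho)\rceil\},\qquad \mathcal N=\{v:QV^lv=0\text{ for }0\le l<r\},$$
where $C''$ is a large constant. The codimension of $\mathcal N$ is at most $rm$. So the hypotheses of Lemma 3.3 hold whenever
$$n\le n_1:=c\min\Big\{\frac\varepsilon k,\ \max\Big\{\sqrt\ell,\ \frac\ell{\log(k/\varrho)}\Big\}\Big\}.$$

Let $\mathcal K=\{Eq(V)y:q\in\mathcal P\}$. If $r=J$, then $Q$ vanishes on $\mathcal K$. Otherwise, $v=Eq(V)y$ is a combination of the $V^ly$, $l<J$, whose coefficients have $\ell^1$ norm at most $\sqrt J\|q\|_2$. Both parts of Lemma 3.3 and $J\lesssim k$ give
$$\|Qv\|\lesssim J2^{-r}\|Q\|\|q\|_2\lesssim k2^{-r}\|Q\|\|v\|.$$
In either case $Q'=Q(I-P_{\mathcal K})$ satisfies $\|Q'-Q\|\le\varrho\|Q\|$.

The operator $T_{Q'}$ equals $T$ on $\mathcal K$, and $\mathcal K$ contains $f,Tf,\dots,T^nf$. Therefore $p(T_{Q'})f=Eq_p(V)y$. By (3.8), the relative GMRES residual after $n$ steps is at least $\tau_0$. Fix $j_0$ with $2^{-j_0}<\tau_0$. By (2.11), $j_0\operatorname{it}_\varrho(Q)>n$ for every positive integer $n\le n_1$. Together with $\operatorname{it}_\varrho(Q)\ge1$, this proves (a).

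(b) Let $C_1=2C_2$, and apply Proposition 3.7 with
$$r=\min\Big\{\lceil\sqrt\ell\,\rceil,\ \Big\lfloor\frac{\log(1/\varrho)}{C_2\log k}\Big\rfloor\Big\},\qquad \sigma=\min\Big\{\frac{k^2}{2000},\ \frac{rm}{2C_2k^{d-2}}\Big\}.$$
The hypotheses give $r\ge1$, $\sigma\ge k$, $\varrho\le k^{-C_2r}$ and $\operatorname{rank}Q\le m$. Finally,
$$\operatorname{it}_\varrho(Q)\lesssim r+\frac\varepsilon\sigma\lesssim r+\frac\ell r\lesssim1+\sqrt\ell+\frac{\ell\log k}{\log(1/\varrho)}.\qquad∎$$

*Proof of Theorem 3.2.* For the upper bound we may assume $m<\dim\mathcal V_h$. Let $s_1\le s_2\le\cdots$ be the singular values of $L$, and let $\mathcal U$ be spanned by the first $m$ right singular vectors. Then $\|P_{\mathcal Z}L^{-1}\|=1/s_{m+1}$. Lemma 2.1(a) gives $s_{m+1}\gtrsim k$, and Lemma 2.2 gives $s_{m+1}\gtrsim\min\{k^2,mk^{2-d}\}$. The upper bound now follows from Lemma 2.3.

For the lower bound, let $\dim\mathcal U\le m$. The space $\mathcal N=\{v\in\mathcal Z:Tv\in\mathcal Z\}$ has codimension at most $2m$ in $\mathcal V_h$, and the contraction $\tilde V$ of Lemma 2.3 equals $V$ on it. So (3.8) holds with $\hat V=\tilde V$ for $n\le c\min\{\varepsilon/k,\ell\}$. For $z\in\mathcal Z$ we have $T_{Q_{\mathcal U}}Ez=E\tilde Tz$, and hence $p(T_{Q_{\mathcal U}})f=Eq_p(\tilde V)y$. We conclude with (2.11) as before. ∎

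The last statement concerns bounded iteration counts and the usual, unweighted form of GMRES.

**Corollary 3.8.** *Assume (2.1).*

*(a) Along any sequence of problems with $\varepsilon/k\to\infty$, projections of rank at most $m$ with bounded $\operatorname{it}(Q)$ exist if and only if $\varepsilon k^{d-2}/m$ is bounded.*

*(b) Theorems 3.1 and 3.2 and part (a) remain true, for the same projections and perturbations, if GMRES uses the Euclidean inner product.*

*Proof.* Part (a) follows from Theorem 3.1(a) with $\varrho=0$ and Theorem 3.2. On quasi-uniform meshes, $\|\mathbf f\|_{\mathbf M^{-1}}\sim h^{-d/2}\|\mathbf f\|_2$. Since (2.11) holds in either norm, the two versions of $\operatorname{it}(Q)$ differ by at most a constant factor, for every $Q$. This proves (b). ∎

## 4. Conclusions

For the impedance problem on a convex polytope, under (2.1), we have determined up to constants the best worst-case GMRES count of the preconditioner (1.2) at every rank $m\ge C_1k^{d-1}$. It is the square root of the best count available from Erlangga–Nabben deflation. If convergence must survive relative perturbations of size $\varrho$, the possible gain is at most a factor of order $\log(k/\varrho)$. At fixed precision, the relation $\operatorname{it}\cdot\,m\approx\varepsilon k^{d-2}$ is therefore a barrier for every coarse space with $m\ge k^{d-1}$, up to a logarithm.

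The upper bounds are existence results. Their coarse vectors are global and come from singular value and Schur decompositions. We make no claim about the cost of computing them, and we report no experiments. The quantity $\operatorname{it}_\varrho$ concerns worst-case perturbations of $Q$ and is not a rounding error analysis of GMRES.

Three points are left open: the optimum over all projections when $m<C_1k^{d-1}$, the factor $\log k$ between the two parts of Theorem 3.1, and whether a Galerkin projection $\mathbf A\mathbf U(\mathbf U^*\mathbf A\mathbf U)^{-1}\mathbf U^*$ can attain the square root.

## References

1. D. Appelö, W. D. Henshaw and Z. Peng, *Numerical study of eigenvector deflation to accelerate the WaveHoltz method*, arXiv:2606.31842.
2. T. Chaumont-Frelet, V. Dolean, M. Fry, I. G. Graham and M. Langer, *Spectral coarse spaces based on indefinite operators: the $H_k$-GenEO method*, arXiv:2605.31552.
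3. G. Ciaramella and T. Vanzan, *On the asymptotic optimality of spectral coarse spaces*, arXiv:2103.09598.
4. P.-H. Cocquet and M. J. Gander, *How large a shift is needed in the shifted Helmholtz preconditioner for its effective inversion by multigrid?*, SIAM J. Sci. Comput., 39 (2017).
5. M. Dauge, *Elliptic Boundary Value Problems on Corner Domains*, Springer, 1988.
6. Y. A. Erlangga and R. Nabben, *On a multilevel Krylov method for the Helmholtz equation preconditioned by shifted Laplacian*, Electron. Trans. Numer. Anal., 31 (2008).
7. J. Galkowski, E. A. Spence and P.-H. Tournier, *Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation*, arXiv:2610.11774.
8. M. J. Gander, I. G. Graham and E. A. Spence, *Applying GMRES to the Helmholtz equation with shifted Laplacian preconditioning: what is the largest shift for which wavenumber-independent convergence is guaranteed?*, Numer. Math., 131 (2015).
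9. L. García Ramos and R. Nabben, *On the spectrum of deflated matrices with applications to the deflated shifted Laplace preconditioner for the Helmholtz equation*, SIAM J. Matrix Anal. Appl., 39 (2018).
10. L. García Ramos and R. Nabben, *A two-level shifted Laplace preconditioner for Helmholtz problems: Field-of-values analysis and wavenumber-independent convergence*, arXiv:2006.08750.
11. P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.
12. U. Hetmaniuk, *Stability estimates for a class of Helmholtz problems*, Commun. Math. Sci., 5 (2007).
13. M. Huhtanen, *Pole assignment preconditioning*, research report, Helsinki University of Technology.
14. M. Huhtanen and O. Nevanlinna, *Minimal decompositions and iterative methods*, Numer. Math., 86 (2000).
15. S. A. Kharchenko and A. Yu. Yeremin, *Eigenvalue translation based preconditioners for the GMRES(k) method*, Numer. Linear Algebra Appl., 2 (1995).
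16. D. E. Knuth, *Semi-optimal bases for linear dependencies*, Linear Multilinear Algebra, 17 (1985).
17. O. A. Krzysik, B. S. Southworth, G. A. Wimmer, A. Ali, J. Brannick and K. Kahl, *Optimal transfer operators in algebraic two-level methods for nonsymmetric and indefinite problems*, arXiv:2505.05598.
18. J. M. Melenk, *On Generalized Finite Element Methods*, PhD thesis, University of Maryland, 1995.
19. R. Nabben and L. Rooch, *Optimal transfer operators for nonsymmetric two-grid methods*, arXiv:2604.21648.
20. A. H. Sheikh, D. Lahaye and C. Vuik, *On the convergence of shifted Laplace preconditioner combined with multilevel deflation*, Numer. Linear Algebra Appl., 20 (2013).
21. W. M. Wonham, *On pole assignment in multi-input controllable linear systems*, IEEE Trans. Automat. Control, 12 (1967).
22. L. Zhu and H. Wu, *Preasymptotic error analysis of CIP-FEM and FEM for Helmholtz equation with high wave number. Part II: hp version*, SIAM J. Numer. Anal., 51 (2013).
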